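\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\e}{{\rm e}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\spr}{\operatorname{spr}}

\title{Gated local coupling stops the wandering of bumps in the plane, but not on a chain: continuous symmetry breaking for nonlinear Langevin equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positions of bumps in weakly coupled stochastic neural fields are described by a nonlinear Langevin equation with sine coupling. Coupling is known to slow the wandering of the bumps. We ask whether local coupling can stop it without breaking the rotation symmetry of the equation. For the Langevin equation on $\Z^2$, with independent noise at every site, we construct a deterministic schedule that switches directed nearest-neighbor connections on and off. It is inhomogeneous in space and time. If the coupling is large compared with the noise and all bumps start at the same angle, then each bump is near that angle with probability close to one, uniformly in the site and the time. The schedule depends on neither the angle nor the realization of the noise. Thus a continuous symmetry is spontaneously broken in two dimensions, which the Mermin--Wagner theorem rules out in equilibrium. The dimension is optimal: on a chain, the law of each position becomes uniform for every bounded, finite-range, deterministic coupling, however it depends on time. The proof is a renormalization in which the noise itself smooths out the systematic errors of each scale.
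\end{abstract}

\section{Introduction}

A bump of activity in a rotation-invariant neural field can sit at any angle, which makes it a standard model of memory for a continuous variable. The same symmetry leaves it without a restoring force, so noise makes it wander \cite{KE,BW}. Much work has asked how far network architecture can limit this loss. Coupling several layers reduces the diffusion coefficient \cite{Ki}, and information-theoretic bounds limit the reduction in a network of given size \cite{BF}. Here we determine in which dimensions a locally coupled array of layers can stop the wandering altogether, when its connections may be gated in time.

Consider layers labeled by $j$, each a neural field on the ring $\T=\R/2\pi\Z$:
\begin{equation}\label{field}
dU_j=\Big[-U_j+w*F(U_j)+\nu^{1/2}\sum_kJ_{jk}*F(U_k)\Big]dt+\nu^{1/2}d{\mathcal W}_j .
\end{equation}
Here $F$ is the firing rate, $w$ and $J_{jk}$ are the weights within and between layers, and the ${\mathcal W}_j$ are independent spatially extended noises. Bressloff and Kilpatrick \cite{BK} formally reduced two such layers, for small $\nu$, to a nonlinear Langevin equation for the bump positions $\Delta_j$. For cosine weights and a Heaviside rate the interaction is a sine, and its strength may differ in the two directions. The reduction is additive in the inputs. For many layers, with time measured in units of the diffusion time of one bump, it reads
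\begin{equation}\label{L}
d\Delta_j=\sum_k\alpha_{jk}\sin(\Delta_k-\Delta_j)\,dt+dW_j .
\end{equation}
The $W_j$ are independent standard Brownian motions, and the $\alpha_{jk}$ are of order $\nu^{-1/2}$. The paper \cite{BK} shows that this equation has phase slips, which its linearization misses, and proposes the study of many layers. We take (\ref{L}) as our model. All our results concern (\ref{L}), not (\ref{field}). Rigorous phase reductions for a single pattern are given in \cite{KS,IM,AM}.

If the $\alpha_{jk}$ are symmetric and constant in time, (\ref{L}) is the Langevin dynamics of the XY model. In the plane, with bounded finite-range coupling, its Gibbs states are rotation invariant and have no long-range order \cite{MW,DS,MS}. It has long been argued that driven systems can escape this restriction. Examples are flocks \cite{TT}, two-temperature models \cite{BR}, sheared fields \cite{NMS}, spins with vision cones \cite{LKM}, and systems with oscillatory forcing \cite{IK}; see also \cite{FV}. Those arguments use field theory, linear or spherical approximations, or simulation. We know of no earlier proof of long-range order in the plane for identical rotors with bounded nearest-neighbor coupling and independent white noise.

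We give such a proof for (\ref{L}), with a prescribed on--off modulation of large directed couplings and an aligned initial state (Theorem \ref{plane}). We also show that no bounded, finite-range, deterministic modulation works on a chain (Theorem \ref{chain}).

The construction borrows from the theory of reliable computation. Redundancy with majority voting is due to von Neumann \cite{vN}. A hierarchical schedule, inhomogeneous in space and time, was used by Tsirelson \cite{Ci} to store a bit forever. Toom \cite{To} and G\'acs \cite{Ga} found homogeneous rules that do so. These schemes correct an error by rounding to one of finitely many values. An angle cannot be rounded without breaking the symmetry. Its small errors must be averaged instead, and an uncontrolled bias at any one scale would accumulate at the larger ones. Our main new step deals with this bias. An isolated block of layers undergoes an exactly Gaussian rigid rotation. Letting it wait therefore smooths the response of the next operation, and this reduces the bias to that of a reflection-symmetric process, which is zero.

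In \S\ref{sec:results} we state the two theorems and prove the one for chains. In \S\ref{sec:gates} we formulate an induction over scales and verify its first step. We build the next scale and analyze an idealized version of it in \S\ref{sec:ideal}. Phase slips and other rare faults are treated in \S\ref{sec:faults}. We complete the proof for the plane in \S\ref{sec:plane}.

\section{Bumps in an array of coupled layers}\label{sec:results}

We consider (\ref{L}) on $\Z^d$ with deterministic, measurable, real coefficients $\alpha_{jk}(t)$ such that
\begin{equation}\label{local}
\alpha_{jk}(t)=0\ \hbox{ for }|j-k|>R,\qquad \sum_k|\alpha_{jk}(t)|\le\bar\alpha .
\end{equation}
The drift is bounded and Lipschitz in the supremum norm, so there is a unique strong solution. The dynamics commutes with the rotations $\Delta\mapsto\Delta+x$ and, in law, with the reflection $\Delta\mapsto-\Delta$.

A {\em schedule} is a family of deterministic functions $\chi_{jk}(t)\in\{0,1\}$, indexed by ordered pairs of nearest neighbors, that are all constant on the intervals $[nT_0,(n+1)T_0)$ for some $T_0>0$. We run it at strength $\alpha$ by setting $\alpha_{jk}=\alpha\chi_{jk}$. If $\chi_{jk}=1$ we say that $j$ {\em listens to} $k$.

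\begin{theorem}\label{plane}
For every $\delta>0$ there are a schedule on $\Z^2$ and $\alpha_0<\infty$ with the following property. For every strength $\alpha\ge\alpha_0$ and every $x\in\T$, the solution of {\rm(\ref{L})} with $\Delta_j(0)=x$ for all $j$ satisfies
\[
\E\cos(\Delta_j(t)-x)\ge1-\delta\qquad\hbox{for all }j\in\Z^2,\ t\ge0 .
\]
\end{theorem}

In particular, $\E\cos(\Delta_j(t)-\Delta_k(t))\ge1-4\delta$ at all distances and times. In the scaling of (\ref{field}), the condition on $\alpha$ says that $\nu$ is small. Stacking planes gives the same result for $d>2$.

\begin{theorem}\label{chain}
Let $d=1$ and assume {\rm(\ref{local})}. For every deterministic initial state and every integer $n\ne0$,
\[
\big|\E\,\e^{in\Delta_j(t)}\big|\le C(n,\bar\alpha,R)\,t^{-1/(40\bar\alpha R)}\qquad\hbox{for all }j\in\Z,\ t\ge1 .
\]
\end{theorem}

\subsection{Wandering on a chain}
We first record a locality estimate, valid in any dimension. Let $\Delta$ and $\widetilde\Delta$ be real-valued solutions with the same noise and initial state, for two sets of coefficients obeying (\ref{local}). Suppose that at each time $s\le t$ the coefficients $\alpha_{jk}$ agree whenever $|j|\le b(s)$. Then $m(s)=\sup_j\e^{-|j|/R}|\Delta_j(s)-\widetilde\Delta_j(s)|$ satisfies
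\[
m(s)\le\int_0^s\big[(1+\e)\bar\alpha\,m(u)+2\bar\alpha\,\e^{-b(u)/R}\big]du ,
\]
and Gronwall's inequality gives
\begin{equation}\label{cone}
|\Delta_0(t)-\widetilde\Delta_0(t)|\le2\bar\alpha\int_0^t\e^{4\bar\alpha(t-s)-b(s)/R}\,ds .
\end{equation}

{\em Proof of Theorem \ref{chain}.}
Take $j=0$, $b(s)=5\bar\alpha R(t-s)+R\sqrt t$, and $I(s)=\{k:|k|\le b(s)+R\}$. Define $\widetilde\Delta$ by keeping, at time $s$, only the couplings with both ends in $I(s)$. By (\ref{cone}), $|\Delta_0(t)-\widetilde\Delta_0(t)|\le2\e^{-\sqrt t}$.

Let $B(0)=0$ and $dB=|I(s)|^{-1}\sum_{k\in I(s)}dW_k$. The sets $I(s)$ decrease, so the variables $\widetilde\Delta_k-B$, $k\in I(s)$, solve a closed system driven by the increments $dW_k-dB$, $k\in I(s)$. These are jointly Gaussian with $B$ and uncorrelated with it. Hence $B(t)$ is independent of $\widetilde\Delta_0(t)-B(t)$, and
\[
\big|\E\,\e^{in\Delta_0(t)}\big|\le\e^{-n^2\operatorname{Var}B(t)/2}+2|n|\e^{-\sqrt t} .
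\]
Finally, $\operatorname{Var}B(t)=\int_0^t|I(s)|^{-1}ds\ge(20\bar\alpha R)^{-1}\log t-C(\bar\alpha,R)$. \endproof

A light cone is used in a similar way by Ram\'{\i}rez and Varadhan \cite{RV} to exclude time-periodic states in one dimension. In the plane the corresponding variance behaves like $\int^\infty s^{-2}ds$, which is finite. The rest of the paper exploits this.

\section{Gated coupling between blocks of layers}\label{sec:gates}

From now on $d=2$. The letters $C$ and $c$, when used as constants, denote positive absolute constants, and $\ep$ is smaller than an absolute constant.

\subsection{Gates and their accuracy}
A set, map or Markov kernel is {\em covariant} if it respects all rotations $z\mapsto z+x$ and the reflection $z\mapsto-z$. For $y\in\R^n$, let $\bar y$ be its mean and $\spr y=\max_i y_i-\min_i y_i$ its {\em spread}. For points of $\T$ in a short arc we use lifts to an interval of the same length.

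For $\spr y<\pi$, let $g_n(y)\in[\min y,\max y]$ be the argument of $S=\sum_k\e^{iy_k}$. Then
\begin{equation}\label{dg}
\partial_kg_n=\cos(y_k-g_n)/|S| .
\end{equation}
On $\{\spr y\le1.55\}$ these derivatives are positive and sum to one, so $g_n$ is $1$-Lipschitz there in the maximum norm. Fix a smooth, covariant, permutation-invariant $g_*:\R^4\to\R$ that equals $g_4$ for $\spr y\le1.55$ and $\bar y$ for $\spr y\ge2$. The norm $\|\cdot\|_{C^2}$ is the largest supremum norm of a partial derivative of order at most two.

A {\em register} is an $\ell\times\ell$ square of sites, with state space $X=\T^{\ell^2}$. A {\em gate set} consists of the following schedules, all of the same duration $T$:
\begin{itemize}
\item an {\em idle gate} on one register, called its source;
\item a {\em copy gate} on a source and an adjacent target, for each of the four directions;
\item a {\em merge gate} on a target and its four neighbors, which are sources numbered $1$ to $4$.
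\end{itemize}
No site of a source may listen to a site outside that source. At a given strength, each gate defines a covariant Markov kernel.

\begin{definition}\label{def}
\rm A gate set has {\em accuracy} $\ep$ and {\em slack} $\kappa\in[0,10^{-3}]$ if there are
\begin{itemize}
\item a covariant Borel set $G\subset X$ of {\em good} states, containing the constant state $0$,
\item a covariant Borel {\em phase} $\varphi:G\to\T$ with $\varphi(0)=0$, and
\item a covariant function $g:\R^4\to\R$,
\end{itemize}
such that (G1)--(G5) hold with $\eta=\ep^{10}$. The sources of a gate are {\em admissible} if they are good and their phases have spread at most $1.5-\kappa$. The initial state of a target is always arbitrary.
\begin{itemize}
\item[(G1)] $T/\ell^2\ge\ep^{2.002}$, $\|g-g_*\|_{C^2}\le\kappa$, and $|g\circ\sigma-g|\le\ep^{0.69}$ for each cyclic permutation $\sigma$ of the arguments.
\item[(G2)] In every gate, with probability at least $1-\eta$, a good source stays good and its phase changes by at most $\ep$.
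\item[(G3)] If the sources are admissible with phases $y$, then with probability at least $1-\eta$ the target ends good, with phase within $\ep$ of $y$ for a copy and of $g(y)$ for a merge.
\item[(G4)] Suppose that three sources of a merge are good, with phases $y$ of spread at most $0.75-\kappa$, and that the fourth is arbitrary. With probability at least $1-\eta$ the target ends good, with phase within $0.364+\kappa$ of $g_3(y)$.
\item[(G5)] For admissible sources, changing the initial state of the target changes the joint law of all final states by at most $\eta$ in total variation. For the idle gate, any two good initial states give final laws that, modulo rotations, differ by at most $\eta$ in total variation.
\end{itemize}
\end{definition}

We shall need three properties of $g$. By (\ref{dg}) and (G1), $g$ is increasing in each variable on $\{\spr y\le1.5\}$. There it is therefore $1$-Lipschitz in the maximum norm and lies between $\min y$ and $\max y$. Next, since $1/(4\cos0.37)+10^{-3}<0.27$,
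\begin{equation}\label{dilute}
g(q)\le0.27\,(q_1+q_2+q_3+q_4)\qquad\hbox{for }q\in[0,0.74]^4 .
\end{equation}
Finally, let $g^\circ$ be the average of $g$ over the cyclic permutations. It has gradient $(\frac14,\frac14,\frac14,\frac14)$ on the diagonal, so
\begin{equation}\label{nearlin}
|g\circ\sigma-g^\circ|\le\ep^{0.69},\qquad |g(y)-\bar y|\le\ep^{0.69}+C(\spr y)^2 .
\end{equation}

The induction step, proved in \S\S\ref{sec:ideal}--\ref{sec:faults}, is as follows. A new register is a square array of old registers, which we call {\em cells}. A new gate is a circuit of old gates acting on the cells.

\begin{proposition}\label{step}
Let $\ep$ be small, $\Lambda=\log(1/\ep)$, and $\kappa+1/\Lambda\le10^{-3}$. There are circuits, depending only on $\ep$, that turn any gate set of accuracy $\ep$ and slack $\kappa$ into one of accuracy $\ep'=\ep^{1.01}$ and slack $\kappa+1/\Lambda$. Moreover, for $x\in\T$ and $\beta\le0.1$, each of the following holds for a new gate with probability at least $1-\ep^6$.
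\begin{itemize}
\item[\rm(i)] If its sources start good and within $\beta$ of $x$, then all cells of its registers end good and within $\beta+\ep^{1/3}$ of $x$.
\item[\rm(ii)] If all cells start good and within $\beta$ of $x$, then they are good and within $\beta+\ep^{1/3}$ of $x$ at every multiple of $T$ during the gate.
\end{itemize}
\end{proposition}

\subsection{Explicit gates for single layers}\label{sec:base}
Take $\ell=1$, $T=\ep^{2.002}$, $G=\T$, $\varphi(z)=z$ and $g=g_*$. A source listens to nobody, and a target listens to all of its sources.

\begin{lemma}\label{base}
For small $\ep$ there is $\alpha_0(\ep)$ such that this gate set has accuracy $\ep$ and slack $0$ at every strength $\alpha\ge\alpha_0(\ep)$.
\end{lemma}

\begin{proof}
Property (G1) and the second part of (G5) are trivial. The sources are Brownian motions. Let $t_*$ be the first time that one of them has moved by $\ep/2$. Then $\P(t_*\le T)\le\eta/2$, which gives (G2).

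Write $S=\sum_k\e^{i\Delta_k}=|S|\e^{i\Theta}$, with the sum over the sources. Three unit vectors of spread $b\le0.751$ have a sum of squared length at least $5+4\cos b>7.92$. Adding a fourth turns this sum by at most $\arcsin(7.92^{-1/2})<0.3635$. Thus, in the situations of (G3) and (G4), $|S|\ge1$ before $t_*$, and it suffices to show that the target ends within $\ep/2$ of $\Theta$.

Let $\psi$ be the target's phase minus $\Theta$. Before $t_*$,
\[
d\psi=-\alpha|S|\sin\psi\,dt+b_t\,dt+dN,\qquad|b_t|\le C_0,\quad1\le v_t:=d\langle N\rangle/dt\le C_0 ,
\]
with $N$ a martingale. In particular the drift of $1-\cos\psi$ is at most $C$. Put $u=1+\cos\psi+C_0/\alpha$. The drift of $-\log u$ is
\[
\frac{-\alpha|S|\sin^2\psi+b_t\sin\psi+\frac{v_t}2\cos\psi}{u}+\frac{v_t\sin^2\psi}{2u^2}
\le\frac{-\frac\alpha4\sin^2\psi+\frac{v_t}2\cos\psi+C_0^2/\alpha}{u}.
\]
If $\cos\psi\le0$, then $u\le\sin^2\psi+C_0/\alpha$, and this is at most $-c\alpha$. If $\cos\psi>0$, then $1\le u\le3$. In both cases the drift is at most $C-c\alpha(1-\cos\psi)$.

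The oscillation of $\log u$ is $O(\log\alpha)$. Hence every time interval of length $\alpha^{-1/2}$ contains a time $t$ with $\E[1-\cos\psi_t;\,t<t_*]\le C\alpha^{-1/2}\log\alpha$. Since the drift of $1-\cos\psi$ is at most $C$, the same bound holds at the end of the interval. So this expectation tends to zero as $\alpha\to\infty$, for each $t\in(0,T]$ and uniformly in the initial states. This proves (G3) and (G4).

For (G5), run two targets with the same sources, using independent noises until they meet and the same noise afterwards. Fix a small $\iota>0$, and disregard the event $t_*\le T$. For large $\alpha$, both targets are within $\iota$ of $\Theta$ at time $T-\iota$, except with probability $\iota$. They then stay within $1$ of $\Theta$ until $T$, except with probability $C\iota$. As long as they do, the drift of their difference points toward zero. By comparison with Brownian motion they meet before $T$, except with probability $C\sqrt\iota$. Choose $\iota$ so that these errors sum to less than $\eta/2$.
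\end{proof}

\section{Averaging in the absence of faults}\label{sec:ideal}

Fix a gate set of accuracy $\ep$, and set
\[
K=\lceil\ep^{-1.302}\rceil,\quad s^2=2K\ep^{2.002},\quad a=\Lambda\ep\sqrt K,\quad\rho=\Lambda^2a,\quad r=2\ep^{0.69},\quad\lambda=8r/s .
\]
Let $M=4^h$ be the largest power of $4$ with $36M\ep'^{\,2.002}\le s^2$. Then $h\le\Lambda$, and
\[
s\asymp\ep^{0.35},\qquad a\asymp\Lambda\ep^{0.349},\qquad\lambda\asymp\ep^{0.34},\qquad M\asymp\ep^{-1.32202}.
\]
The new gates will have three kinds of error, coming from fluctuations, bias and faults. Their sizes are
\begin{equation}\label{errors}
\Lambda^2a/\sqrt M\le C\Lambda^3(\ep'/\ep)^{0.001}\ep',\qquad\Lambda\lambda r\le C\Lambda\ep^{1.03},\qquad M^{-7/8}\le\ep^{1.1}.
\end{equation}
All three are $o(\ep')$. Every $o(\cdot)$ below is uniform over gate sets and initial states.

\subsection{The circuits}
A {\em step} lasts $2T$. In its first half, gates act on disjoint sets of cells, and the unused cells idle. In its second half all cells idle. At any time some cells hold {\em items} and the others are vacant. An item is duplicated by copying it to an adjacent vacant cell. It is moved by doing so and declaring the old cell vacant.

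A new register has $6\cdot2^h$ cells on a side. We divide it into $4M$ {\em tiles} of $3\times3$ cells, and group the tiles into $M$ squares of $2\times2$ tiles. The squares are labeled by words $c\in\{1,2,3,4\}^h$. The center of one tile in square $c$ is the {\em home} of item $c$.

When each tile holds at most one item, the contents of two adjacent tiles can be exchanged within those tiles in $O(1)$ steps. Every permutation of an $n\times n$ grid is a product of at most $3n$ sets of disjoint adjacent exchanges \cite{ACG}. So the items can be rearranged arbitrarily in $O(\sqrt M)$ steps, which is much less than $K$. This is where two dimensions are needed: the routing time must be at most $K$, and $K$ must be much less than $M$.

{\em Rounds.} In round $i$, a {\em group} consists of four words that differ only in their $i$th letter. Each item is duplicated into four copies. Within $K$ steps the copies are routed so that square $c$ holds one copy of each item in the group of $c$, placed around a vacant cell in the order of their $i$th letters. The copies then {\em wait} for $K$ steps and are merged. The result is the new item $c$.

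A {\em pass} consists of rounds $1,\dots,h$. A {\em refresh} consists of $40$ passes, after which each item goes home and is copied into every other cell of its square.

{\em Transfers.} A source duplicates its $M$ items and places the duplicates in the quarter of its tiles nearest the target. The target clears its own nearest quarter. The duplicates then move across together. Up to four sources can do this in turn, in fewer than $K$ steps in all. The only gates that straddle two new registers copy from a source into the target.

{\em Cross rounds.} After four transfers, square $c$ of the target receives item $c$ of each source. These are placed in the order given by the cyclic shift $\sigma_c$ through $c_1$ places, where $c_1$ is the first letter of $c$. They wait for $K$ steps and are merged.

A {\em block} has three parts. First, each source is refreshed. The second part lasts exactly $4K$ steps. It contains nothing for an idle gate, one transfer for a copy gate, and four transfers and a cross round for a merge gate. It ends with all items at home. Third, all registers are refreshed. {\em Each new gate is its block performed twice.}

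The new sources listen to nothing outside themselves. The new duration $T'$ and side $\ell'$ satisfy $T'/\ell'^2\ge2KT/(36M\ell^2)\ge\ep'^{\,2.002}$, as (G1) requires. A block contains at most $C\Lambda KM\le\ep^{-2.7}$ old gates.

\subsection{Ideal gates}
We write a good state of a cell as $(v,\omega)$, where $v$ is its phase and $\omega=z-\varphi(z)$ is its {\em shape}. We usually lift $v$ to $\R$.

An {\em ideal} copy or merge gate is defined for admissible sources. Start the target in the constant state at the phase of the first source, and condition on the events in (G2) and (G3). The resulting kernel is covariant. By (G5), it is within $C\eta$ of the true gate in total variation, whatever the true state of the target.

\begin{lemma}\label{idle}
There are a reflection-invariant law $\mu$ on shapes and a covariant kernel on good states, within $C\eta$ of the idle gate in total variation, of the form
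\[
(v,\omega)\mapsto(v+e+\gamma,\omega').
\]
Here $|e|\le2\ep$, the shape $\omega'$ has law $\mu$ for every input, and $\gamma\sim N(0,\ep^{2.002})$ is independent of $(e,\omega')$.
\end{lemma}

\begin{proof}
The mean of the $\ell^2$ driving Brownian motions is independent of their deviations from it, and it only rotates the final state. Its variance is $T/\ell^2\ge\ep^{2.002}$. So the idle gate is a covariant kernel followed by an independent rotation $\gamma$. By (G2), that kernel gives a good state with $|e|\le2\ep$, with probability at least $1-2\eta$. Condition on this event, and let $\mu_\omega$ be the law of the new shape.

Put $\mu=\mu_0$, which is reflection invariant. By (G5), every $\mu_\omega$ is within $C\eta$ of $\mu$. Keep the outcome with probability $\frac{d(\mu\wedge\mu_\omega)}{d\mu_\omega}(\omega')$. Otherwise set $e=0$ and draw the shape from the normalized measure $(\mu-\mu_\omega)_+$.
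\end{proof}

We call this kernel the ideal idle gate. A {\em wire} is a sequence of at most $4K$ steps of ideal copy and idle gates, applied to one item and its duplicates.

\begin{lemma}\label{wire}
Along any branch of a wire, and for any initial shape, the change of phase is at all times at most $a$, except with probability $CK\e^{-c\Lambda^2}$. The same holds if the terms $\gamma$ of a waiting period are left out.
\end{lemma}

\begin{proof}
The terms $\gamma$ form a Gaussian random walk of total variance at most $8K\ep^2$. Let $B_n$ be the rest of the increment in step $n$, so that $|B_n|\le4\ep$. The conditional mean of $B_{n+1}$ is an odd function of the shape after step $n$. Given the first $n-1$ steps, that shape has law $\mu$. Hence, apart from $B_1$, the even and the odd terms each form a sequence of martingale differences. Apply Azuma's inequality.
\end{proof}

Let $[\,\cdot\,]_b$ denote truncation to $[-b,b]$. An {\em ideal state} is a list $y=(v_c,\omega_c)_c$ of $M$ items with real phases. We define three covariant Markov kernels on ideal states, called {\em stages}. In each of them the change of phase along a branch of a wire is truncated at $a$. The terms $\gamma$ of the waiting period before a merge are excluded from this truncation and are added afterwards.

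In an ideal {\em transport}, each item passes through a wire, and we follow one branch.

In an ideal {\em round}, merge gate $c$ receives four phases
\[
Y_c=(\hbox{phases in the group of $c$})+\xi_c+\gamma_c\in\R^4 .
\]
The entries of $\xi_c$ are at most $a$ in size. The $\gamma_c\sim N(0,s^2I_4)$ are independent of each other, of the $\xi$'s, and of the arriving shapes. An ideal merge followed by an ideal idle gate gives a phase $g(Y_c)+e_c$ and a shape $\omega_c'$. We truncate $e_c$ at $4\ep$. If $Y_c$ is not admissible, we set $e_c=0$ and draw $\omega'_c$ from $\mu$. In all cases the law of $(e_c,\omega_c')$ depends only on $Y_c-\bar Y_c$ and the arriving shapes, and $\omega'_c$ has law $\mu$. The new phase is defined to be
\begin{equation}\label{round}
v_c'=\bar Y_c+\big[g(Y_c)+e_c-\bar Y_c\big]_r .
\end{equation}
By (\ref{nearlin}), this last truncation is inactive if $\spr Y_c\le C\Lambda\rho$.

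An ideal {\em cross round} acts on four ideal states, and its wires include the transfers. The vector $Y_c$ is formed in the same way from item $c$ of each state, and $v'_c=g(\sigma_cY_c)+e_c$.

\subsection{Smoothing by the noise}
A {\em program} is a sequence of at most $130h$ ideal rounds and at most ten ideal transports. Its {\em value} $V(y)$ is the expected final mean phase from the initial state $y$. Let $H$ be the value of one ideal refresh, whose last stage is a transport. Values are covariant, and $|V(y)-\bar v|\le\rho$. Define
\[
D(y,\tilde y)=\sum_c\big(|v_c-\tilde v_c|+a\,{\bf1}\{\omega_c\ne\tilde\omega_c\}\big).
\]
We know nothing about how the errors $e_c$ depend on the inputs. The Gaussians $\gamma_c$ make up for this.

\begin{lemma}\label{smooth}
Let $V$ be the value of a program.
\begin{itemize}
\item[\rm(a)] $|V(y)-V(\tilde y)|\le CD(y,\tilde y)/M$. This also holds for four parallel programs followed by a cross round and another program, with $D$ summed over the four states.
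\item[\rm(b)] If $y$ and $\tilde y$ have the same shapes, then $F(y)=V(y)-\bar v$ satisfies $|F(y)-F(\tilde y)|\le C\Lambda\lambda D(y,\tilde y)/M$.
\item[\rm(c)] Two runs, each started with spread at most $2\pi$, can be coupled so that after $32$ passes they differ by a rotation, except with probability $\ep^8$.
\item[\rm(d)] If the program begins with a refresh and $\spr v\le2\pi$, then $|V(y)-H(y)|\le\ep^8$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider one round, started from two states with the same shapes. Put $u=v-\tilde v$ and $\|u\|=\min_{b\in\R}\sum_c|u_c-b|$. Use the same wire outcomes in both runs, and the same means $\bar\gamma_c$. The vector $\gamma_c-\bar\gamma_c$ is a three-dimensional Gaussian, independent of $\bar\gamma_c$. Couple these vectors so that $Y_c-\bar Y_c$ agrees in the two runs with maximal probability. For any $b$, this fails with probability at most $s^{-1}\sum|u_{c'}-b|$, the sum being over the group of $c$.

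On success, use the same $(e_c,\omega'_c)$. On failure we can still use the same $\omega'_c$, since it has law $\mu$ in both runs, and the truncated terms in (\ref{round}) differ by at most $2r$. So the shapes agree again, and
\begin{equation}\label{couple}
u'=A_iu+f,\qquad\E\sum_c|f_c|\le\lambda\|u\|,\qquad\P(f\ne0)\le4\|u\|/s .
\end{equation}
Here $A_i$ averages over the $i$th letter. It preserves the mean and does not increase $\|\cdot\|$ or the $\ell^1$ norm. In a transport, common wire outcomes leave $u$ unchanged. Since $\Lambda\lambda\to0$, iterating (\ref{couple}) proves (b), and shows that $\E D$ at most doubles during a program.

Suppose now that some shapes differ. In a transport, each such item adds at most $2a$ to $D$. In the first round it adds at most $2a+2r$ to four entries of $f$, and after that round all shapes agree. So $\E D$ still grows by at most a constant factor, which proves (a) for programs.

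For a cross round, consider gate $c$, and let $u\in\R^4$ be the difference of its input phases. If its four input shapes agree, use the same wires and couple each coordinate of $Y_c$ maximally. For two Gaussians on the line with equal variances, the difference under this coupling has a fixed sign. Hence $\E|Y_c-\tilde Y_c|_1=|u|_1$, and $\P(Y_c\ne\tilde Y_c)\le|u|_1/s$. The output phases differ in mean by at most $(C+8\ep/s)|u|_1$. If the shapes do not agree, use the same $\gamma_c$, and the outputs differ by at most $C(|u|_1+a)$. In both cases the new shapes can be taken equal. This completes (a).

For (c), after one pass the shapes agree and $\E\|u\|\le CM$. The product $A_h\cdots A_1$ maps every vector to a constant. So by (\ref{couple}) each further pass multiplies $\E\|u\|$ by at most $2\lambda h$. The probability that some $f$ is nonzero in pass $32$ is at most $ChM(2\lambda h)^{30}/s\le\ep^8$. If none is, then $u$ is constant at the end of that pass.

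For (d), let $F$ be the function in (b) for the part of the program after the refresh. It is odd, invariant under rotations, and bounded by $1$. We have $V(y)-H(y)=\E F(y_1)$, where $y_1$ is the state after the refresh. Starting from $-y$ changes the sign of this expectation. By (c), it changes its value by at most $2\ep^8$.
\end{proof}

The next lemma allows the state to be altered between stages. Consider a sequence of stages as in Lemma \ref{smooth}(a), and let $V_j$ be the value of the stages after the $j$th.

\begin{lemma}\label{conc}
Let $y_j$ and $y_j^*$, $j\le n$, be adapted to a filtration $({\mathcal F}_j)$. Suppose that, given ${\mathcal F}_{j-1}$, the state $y_j^*$ has the law of stage $j$ applied to $y_{j-1}$. Then, except with probability $\ep^{20}$,
\[
|V_n(y_n)-V_0(y_0)|\le\frac{\Lambda^2a}{\sqrt M}+\frac CM\sum_{j=1}^nD(y_j,y_j^*).
\]
\end{lemma}

\begin{proof}
The variables $V_j(y_j^*)-V_{j-1}(y_{j-1})$ are martingale differences. Given $y_{j-1}$, a stage splits into at most $4M$ independent parts: groups, single items, or cross gates. Each part has at most four outputs, and their phases are within $C(a+|\gamma|)$ of fixed numbers, where $\gamma$ collects the waiting Gaussians of that part. Reveal the parts one at a time. By Lemma \ref{smooth}(a), each changes the conditional mean of $V_j(y_j^*)$ by at most $C(a+|\gamma|)/M$.

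Since $s\le a$ and $n\le C\Lambda$, the sum of all the differences is sub-Gaussian with variance parameter $C\Lambda a^2/M$. It exceeds $\Lambda^2a/\sqrt M$ in size with probability at most $2\e^{-c\Lambda^3}$. The remaining terms $V_j(y_j)-V_j(y_j^*)$ are bounded by Lemma \ref{smooth}(a).
\end{proof}

\section{Faults and their repair}\label{sec:faults}

We now return to the true circuit. Attach an independent random seed to each old gate, and realize the ideal gate as a rotation-covariant function of its sources and its seed. For an idle gate, $\gamma$ is one component of the seed. Generate the true gates one at a time, in chronological order. If the true sources of a gate are admissible, couple its outcome maximally with the ideal outcome computed from those sources and the seed.

A gate is a {\em fault} if these two outcomes differ. A merge is also a fault if the conclusion of (G4) fails for some triple that satisfies its hypothesis. Given all earlier gates, each gate is a fault with probability at most $C\eta$.

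To compare whole stages, fix a reference angle $x\in\R$. Let $y_j$ be the ideal state obtained from the true items after stage $j$ as follows. Good items are lifted to $(x-\pi,x+\pi)$. Items that are not good, or are antipodal to $x$, are replaced by $(x,0)$. Let $y_j^*$ be the result of ideal stage $j$ applied to $y_{j-1}$, using the seeds. These sequences satisfy the hypothesis of Lemma \ref{conc}. In a merge block each register has its own reference angle.

Call a block {\em quiet} if, in these ideal stages, no wire changes a phase by more than $a$ (waiting Gaussians excluded), no entry of any $\gamma_c$ exceeds $a$ in size, and no single idle gate has $|\gamma|>\ep$. Lemma \ref{wire} and the bound $\ep^{-2.7}$ on the number of gates give
\begin{equation}\label{prob}
\begin{split}
\P(\hbox{quiet, with no fault})&\ge1-\ep^7,\\
\P(\hbox{quiet, with at most one fault})&\ge1-\ep^{14}.
\end{split}
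\end{equation}

\subsection{Containment of a single fault}
Given $x$ and a tolerance $\tau$, the {\em excess} of item $c$ is
\[
q_c=\min\{1,(|v_c-x|-\tau)_+\}
\]
if the item is good, and $q_c=1$ otherwise. A list of items is {\em $(x,\tau)$-sound} if all items of positive excess have the same first letter. Its {\em mass} is $\sum_cq_c$.

A {\em run} is a part of a block along which we follow $M$ items through transports and one or two refreshes, ending with a refresh. The following lemma is deterministic.

\begin{lemma}\label{repair}
Consider a run in a quiet block. Suppose that its initial items are $(x,\tau)$-sound with mass $m\le\Lambda^2M^{1/16}$, and that one of the following holds:
\begin{itemize}
\item $\tau\le\Lambda\rho$, and the run has at most one fault;
\item $\tau\le0.366$, $m=0$, and the run has at most one fault;
\item $\tau\le0.366$, and the run has no fault.
\end{itemize}
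Then:
\begin{itemize}
\item[\rm(a)] The final items are $(x',\rho)$-sound with mass at most $M^{1/16}$, for some $x'$ with $|x'-x|\le\tau+3\rho$.
\item[\rm(b)] If there is no fault, then from the end of the first pass onward all items are good and within $\tau+\rho$ of $x$.
\item[\rm(c)] If $\tau\le\Lambda\rho$, then $\sum_jD(y_j,y_j^*)\le CM^{1/8}$.
\end{itemize}
\end{lemma}

\begin{proof}
We increase the tolerance by $3a$ at every stage, and twice more by $a$ as described below. The total increase is less than $\rho$. A fault in a transport is charged to the group that the item joins in the next round, if there is one.

In a group without a fault, a good item reaches the merge gates with its phase changed by at most $2a$. An admissible merge step returns $g$ of its inputs, up to $a$. This gives two rules for such a group.
\begin{itemize}
\item[(R1)] If all four items are good and within $b\le0.74$ of $x$, the outputs are good and within $b+3a$ of $x$. Each has excess at most $0.27$ times the total excess $\sum q_k$ of the group. To see this, compare the inputs with $x\pm(\tau+2a+q_k)$, where $\tau$ is the current tolerance, and use monotonicity and (\ref{dilute}).
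\item[(R2)] If three items are good and within $b\le0.37$ of $x$, the outputs are good and within $b+0.365+3a$ of $x$. This is (G4).
\end{itemize}

In the first round each group has at most one item of positive excess $q$. Use (R1) if $q\le0.3$, and (R2) otherwise. Outside a faulty group, each output has excess at most $\min\{2q,0.365\}$. These outputs have total mass at most $8m$.

In the two cases where a fault is allowed, all items stay good and within $0.367$ of $x$ until it occurs. The four outputs of the faulty group may be arbitrary. They lie in four different groups of the next round, where (R2) repairs them. In all three cases, every other item is at every stage good and within $0.74$ of $x$, so (R1) applies to all remaining groups.

After the first round, the excess is therefore dominated by a solution of $q\mapsto1.08A_iq$ with two injections of mass, apart from the four outputs of the faulty group. One injection, of at most $8m$, comes from the first round. The other, of at most $16$, comes from the repair. Any $h-2$ consecutive rounds use distinct letters. After them, an injection of mass $m_0$ has entries at most $0.27^{h-2}m_0\le a$, and we delete it by raising the tolerance by $a$. Until then its mass is at most $1.08^hm_0\le M^{0.056}m_0$. This proves (b), and also
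\begin{equation}\label{mass}
\sum_{\rm stages}\sum_cq_c\le M^{1/8}.
\end{equation}

For (c), a group with no fault and all excesses at most $\Lambda\rho$ has the same true and ideal outputs, since no truncation is active. In any other group without a fault, the true and ideal outputs are within $C\sum q_k$ of $x$, so the group contributes at most $C\sum q_k$ to $D$. The faulty group contributes at most $C$. The same bounds hold for single items in a transport. Now use (\ref{mass}).

For (a), take the last pass that contains neither the fault nor its repair. It is one of the last three. Noiseless iteration of $g$ through this pass would give all items the same phase $x'$, because after round $i$ the phases would not depend on the first $i$ letters. Since $g$ is $1$-Lipschitz, the true items end the pass within $3ha$ of $x'$. By (\ref{mass}), $|x'-x|\le\tau+3\rho$.

Apply the estimates above to the rest of the run, now with center $x'$, tolerance $3ha$ and mass zero. If the fault is in round $i\ge2$ of the last pass, it affects only items with one first letter, and the final mass is at most $16M^{0.056}$. If it is in the final transport, it affects one item. If it is earlier, at least $h-2$ rounds follow the repair, and the final mass is zero. The final tolerance is less than $\rho$.
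\end{proof}

\subsection{Accuracy of the new gates}
We can now prove Proposition \ref{step}.

{\em Good states and their phase.}
Let $G'$ be the set of states of a new register whose home items are $(x,\rho)$-sound, with mass at most $M^{1/16}$, for some $x$. For $z\in G'$, let $x(z)$ be the argument of $\sum\e^{iv_c}$, summed over the good items. It is within $C\rho$ of any such $x$. Form the ideal state $y(z)$ with reference angle $x(z)$, and put
\[
\varphi'(z)=H(y(z))\pmod{2\pi}.
\]
Then $G'$ and $\varphi'$ are Borel and covariant, $\varphi'(0)=0$, and $|\varphi'(z)-x|\le C\rho$. If we change the reference angle by $O(\rho)$, only items of excess $1$ are affected. By Lemma \ref{smooth}(a), $H$ then changes by $O(M^{-15/16})=o(\ep')$.

We first consider one block. For merges we assume only that the spreads are smaller than the old limits $1.5-\kappa$ and $0.75-\kappa$ by $1/(2\Lambda)$. Until we come to (G5), we work on the event that the block is quiet and has at most one fault.

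{\em Holding and copying.}
Follow the items of a good source $z$ to the end of the block, either in the source or in the target of a copy. Use the reference angle $\varphi'(z)$. By Lemma \ref{repair}(a), the final state $z'$ is in $G'$. Append one more refresh to the ideal program, so that $V_n=H$. By Lemma \ref{smooth}(d), $V_0(y_0)=\varphi'(z)+o(\ep')$. Lemmas \ref{conc} and \ref{repair}(c), together with (\ref{errors}) and (\ref{prob}), give
\begin{equation}\label{hold}
z'\in G',\quad\varphi'(z')=\varphi'(z)+o(\ep'),\qquad\hbox{except with probability }\ep^{13}.
\end{equation}

{\em The new function $g'$.}
Let $u=(u^1,\dots,u^4)$ be the results of four independent ideal refreshes of the zero state. For $x\in\R^4$, rotate $u^k$ by $x_k$ and apply the ideal cross round. Call the resulting state $w(x)$, and let $g'(x)$ be its expected mean phase:
\[
g'(x)=\frac1M\sum_c\E\big[g(\sigma_c(x+\zeta_c))+e_c\big].
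\]
Here $\zeta_c\in\R^4$ is the sum of the phases $u_c^k$, the wire noise $\xi_c$ and the Gaussian $\gamma_c$. The family $(\zeta_c)$ has a symmetric law that does not depend on $x$, and $\E|\zeta_c|^2\le C\rho^2$. The function $g'$ is covariant.

As a function of $x$, $\E e_c$ is the convolution of $N(0,s^2I_4)$ with a function bounded by $4\ep$. Its $C^2$ norm is at most $C\ep/s^2$. Since $g_*$ is permutation invariant and has bounded derivatives of orders one to three,
\[
\|g'-g_*\|_{C^2}\le\kappa+C\rho+C\ep^{0.3}\le\kappa+1/\Lambda .
\]
Each cyclic shift is used equally often, and $\E\zeta_c=0$. Hence $|g'-g^\circ|\le C\rho^2+4\ep=o(\ep'^{\,0.69})$. This completes (G1).

{\em The true cross round.}
Let $x_k$ be the phases of the good sources. By Lemma \ref{repair}, after the first refresh the items of each such source are $(x_k,C\rho)$-sound, with mass at most $M^{1/16}$. The mass is zero unless that refresh contained the fault.

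Suppose that all four sources are good, with spread as assumed. A gate whose inputs have excess at most $1/(4\Lambda)$ is admissible. Unless it is hit by the fault, its output is within $C\rho$ plus that excess of $g^\circ(x)$. The other outputs may be arbitrary. A fault in the second part of the block affects only one word $c$. So the items of the target are $(g^\circ(x),C\rho)$-sound, with mass at most $4\Lambda M^{1/16}$. Taking $g^\circ(x)$ as the target's reference angle, the cross round contributes at most $C\Lambda M^{1/16}$ to $\sum_jD(y_j,y_j^*)$.

Suppose instead that three sources satisfy the hypothesis of (G4), with the margin assumed above. The same argument, using the old (G4), shows that the items of the target are $(g_3(x),\,0.364+\kappa+C\rho)$-sound, with the same bound on the mass. The mass is zero if the fault has not yet occurred. By Lemma \ref{repair}(a), the target ends in $G'$, with phase within $0.364+\kappa+C\rho$ of $g_3(x)$. This is (G4) for one block.

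{\em The phase of a merge.}
For four good sources, Lemmas \ref{repair} and \ref{conc} show that, except with probability $\ep^{13}$, the target ends in $G'$ with phase $V_0(y_0)+o(\ep')$. We must show that
\begin{equation}\label{mean}
V_0(y_0)=g'(x)+o(\ep').
\end{equation}
This is a statement about ideal stages only.

Let $v^k$ be the ideal refresh of source $k$. By Lemma \ref{smooth}(c), we can couple it with $u^k$ so that $v^k$ is $u^k$ rotated by a random $b_k$, except with probability $\ep^8$. By Lemmas \ref{conc} and \ref{smooth}(d), $H(v^k)=x_k+o(\ep')$ and $H(u^k)=o(\ep')$, except with probability $2\ep^{20}$. So $b_k=x_k+o(\ep')$ outside an event of probability $C\ep^8$. The variable $D(v^k,u^k+x_k)/M$ has a bounded second moment, so its mean is $o(\ep')$. By Lemma \ref{smooth}(a), we may replace $v^k$ by $u^k+x_k$ at a cost of $o(\ep')$. Thus
\[
V_0(y_0)=g'(x)+\E F(w(x))+o(\ep'),
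\]
where $F$ is the function of Lemma \ref{smooth}(b) for the program after the cross round.

Let $w^0$ have the same shapes as $w(x)$, and phases $g^\circ(x)+\nabla g^\circ(x)\cdot\zeta_c$. By (\ref{nearlin}), $\E D(w(x),w^0)\le CMr$. Hence
\[
|\E F(w(x))-\E F(w^0)|\le C\Lambda\lambda r=o(\ep').
\]
The shapes of $w^0$ are independent samples of $\mu$, independent of $(\zeta_c)$. So the law of $w^0$ is invariant under reflection about $g^\circ(x)$. Since $F$ is odd and rotation invariant, $\E F(w^0)=0$. This proves (\ref{mean}).

A new gate consists of two blocks. By (\ref{hold}), the first leaves the good sources good and changes their phases by $o(\ep')$, so the margins assumed above still hold for the second. Therefore (G2)--(G4) hold with accuracy $\ep'$ and slack $\kappa+1/\Lambda$. The failure probabilities are at most $C\ep^{13}\le\ep'^{\,10}$.

{\em Forgetting.}
Consider a block with good sources and spread as assumed, and suppose that it is quiet and has no fault. By Lemma \ref{repair}(b), after the first pass every gate acting on items agrees with its ideal version, and no truncation is active. The last refresh overwrites every cell. So the final state of all registers is a rotation-covariant function of the items at the end of the first pass and of the later seeds.

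The joint law of these data does not depend on the initial state of the target. By (\ref{prob}), changing that state changes the final law by at most $2\ep^7$. For an idle block, Lemma \ref{smooth}(c) shows in the same way that two good initial states give final laws that differ, modulo rotations, by at most $C\ep^7$.

The second block squares these bounds. For a copy or merge, the law of the sources after the first block does not depend on the target at all. By conditioning on the sources, we can couple two first blocks so that the sources always agree, and the targets agree except with probability $2\ep^7$. By (\ref{hold}), the sources again satisfy our assumptions, except with probability $C\ep^{13}$. So the final laws differ by at most $4\ep^{14}+C\ep^{13}\le\ep'^{\,10}$. For the idle gate, couple the first blocks modulo rotations and argue likewise. This proves (G5).

{\em Statements {\rm(i)} and {\rm(ii)}.}
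If both blocks are quiet and have no fault, Lemma \ref{repair}(b) shows that the final items of each register are within $C\rho$ of a source phase, or of $g^\circ$ of the source phases. These values are within $\beta$ of $x$. The other cells are copies of the items. This gives (i).

For (ii), suppose that there is no fault. The history of a cell's content consists of at most $C\Lambda$ merge steps and $C\Lambda$ wires, if we cut long idle periods of vacant cells into wires. By Lemma \ref{wire}, except with probability $\ep^7$ no such wire changes a phase by more than $a$. A merge of phases with spread at most $0.3$ is admissible, and returns a phase within $\ep$ of their range. By induction on time, all cells stay good and within $\beta+C\Lambda a\le\beta+\ep^{1/3}$ of $x$. The proof of Proposition \ref{step} is complete. \endproof

\section{Arrest of wandering in the plane}\label{sec:plane}

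{\em Proof of Theorem \ref{plane}.}
Choose a small $\ep_0$, and put $\ep_{k+1}=\ep_k^{1.01}$. Then
\[
\sum_k1/\log(1/\ep_k)=101/\log(1/\ep_0)\le10^{-3}.
\]
Lemma \ref{base} and Proposition \ref{step} give gate sets of levels $k=0,1,2,\dots$, with accuracies $\ep_k$ and durations $T_k\to\infty$. They do so at every strength $\alpha\ge\alpha_0(\ep_0)$. The good sets and phases may depend on $\alpha$, but the schedules depend only on $\ep_0$.

Tile $\Z^2$ by registers of level $n$, and let each perform its idle gate during $[0,T_n)$. Call this schedule $\chi^n$, and start all sites at $x$. Put $\beta_k=2\sum_{i\ge k}\ep_i^{1/3}$. For $k\le n$, let $p_k$ be the largest probability that a register of level $k$, at a multiple of $T_k$ in $[0,T_n)$, fails to be good with phase within $\beta_k$ of $x$. Then $p_n=0$.

Consider such a register and time for $k<n$. They belong to a gate of level $k+1$, which has at most five registers. If that gate starts at time zero, all its cells start in the constant state $x$. Otherwise its registers come from at most five preceding gates, which have at most $25$ registers in all. Apply Proposition \ref{step}(i) to those gates, and then (ii) to the current one. This gives $p_k\le25p_{k+1}+6\ep_k^6$, and so
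\[
p_0\le6\sum_{k\ge0}25^k\ep_k^6 .
\]
Both this bound and $\beta_0$ tend to zero with $\ep_0$.

Now fix a site $j$ and any $t<T_n$. Except with probability $5p_0$, all sites of the level-$0$ gate containing $(j,t)$ start it within $\beta_0$ of $x$. During that gate the sources are Brownian motions, and the drift of $1-\cos\psi$ in \S\ref{sec:base} is at most $C$ before $t_*$. Hence
\begin{equation}\label{final}
\E\big[1-\cos(\Delta_j(t)-x)\big]\le C(p_0+\beta_0^2+\ep_0^2)\le\delta
\end{equation}
for small $\ep_0$, uniformly in $n$, $j$, $t<T_n$ and $\alpha\ge\alpha_0(\ep_0)$.

A schedule with time unit $T_0$ is a countable family of zeros and ones. By a diagonal argument, a subsequence of $\chi^n$ converges to a schedule $\chi$, agreeing with it eventually on every bounded region of space and time. By (\ref{cone}), the corresponding solutions converge at each $(j,t)$. So (\ref{final}) holds for $\chi$, at all sites and times. \endproof

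\section{Discussion}

For the Langevin equation (\ref{L}) with bounded, finite-range, deterministically gated coupling, an angle can be stored forever on $\Z^d$ if and only if $d\ge2$. The reason is visible in the quantity $T/\ell^2$. A block of side $\ell$ rotates with variance at least $T/\ell^d$ in time $T$, and it needs a time at least of order $\ell$ to share its phase with its neighbors. In one dimension, larger blocks therefore gain nothing. In two dimensions they gain if the phase is shared faster than by diffusion, and directed connections achieve this. Phase slips occur at positive density at all times, but each is outvoted and then diluted at a larger scale.

The result has clear limits. The schedule is imposed from outside and is not homogeneous in space or time. The threshold $\alpha_0$ given by the proof is far too large to be of practical use. We have used the reflection symmetry of the sine coupling in an essential way, so the argument does not cover the moving fronts of \cite{BK}, whose interaction function is not odd. We have also used the exactly Gaussian rotation of an isolated block, a property of (\ref{L}) that is not available for the full neural field (\ref{field}).

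It remains open whether time-independent asymmetric coupling can produce long-range order in the plane, and whether a translation-invariant rule can generate a suitable schedule by itself, as in the discrete construction of G\'acs \cite{Ga}.

\end{document}
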